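# Minimax Regret of Feedback Alignment for Online Learning in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the online training of all layers of a fully connected linear network when an adaptive adversary chooses convex losses. We study Feedback Alignment (FA), which returns the error through fixed matrices, and compare it with Backpropagation (BP). With weight decay $1/T$, FA is shown to have regret $O(\sqrt T)$ at every depth and from every initialization. With suitably scaled feedback, a network of depth $L$ attains the minimax regret for gradients bounded in the Schatten $2^L$-norm, up to an absolute constant. Against $n\times n$ matrices of unit nuclear norm, with gradients of unit spectral norm, the best regret of FA is $\Theta(\min\{T,\,n^{1/2^L}\sqrt{2^LT}\})$ whenever $2^L\le\min\{T,\log_2n\}$. Depth $\log_2\log_2n\pm O(1)$ is therefore necessary and sufficient to match matrix multiplicative weights. In contrast, BP from a fixed initialization has regret $\Omega(T)$ at every depth $L\ge2$, uniformly over step sizes in $(0,1]$ and over the weight decay.

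## 1. Introduction

This paper asks whether a rule that trains every layer of a fully connected network can have worst-case regret guarantees as strong as those of convex online learning. For a single layer such guarantees are classical [1, 2]. For matrix-valued predictors, mirror descent with Schatten norms [3] and matrix multiplicative weights [4] do much better than a single layer trained by gradient descent, and they reduce the dependence on the dimension to a logarithm. These methods are built around a convex regularizer. A network has no such regularizer, and its loss is not convex in its weights.

The known guarantees for networks with hidden layers are restricted. The $H^\infty$ bound for Backpropagation (BP) in [5] is local, and the regret bounds in [6] need very wide networks that stay near their initialization. The bounds in [7, 8] apply to parameterizations that imitate mirror descent, such as diagonal networks. That equivalence is tied to a commutativity property [9] which fully connected layers lack. To our knowledge, the question is open outside these regimes even when the activations are linear.

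We answer it for linear networks using Feedback Alignment (FA) [10, 11], which replaces the transposed weights in the backward pass by fixed matrices. The analysis rests on three facts. The first layer records the sum of the gradients. The squared norm of the last layer records the gain of the learner. The fixed feedback forces each layer to be at least about the square of the one below it. Hence, whenever a comparator gains much, the last layer is large and the learner has gained more.

The first contribution is to turn this argument into a regret bound with the optimal dependence on the horizon, the dimension and the depth. The main difficulty is that discrete steps perturb the relation between the layers by an amount that depends on the whole past. We control these perturbations with one scalar sequence, using a different Schatten norm in each layer. The second contribution is a proof that BP has linear regret on the same networks. Thus FA, which is usually regarded as an approximation of BP, has a guarantee that BP does not have.

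The closest work on FA treats a fixed squared loss. Reference [10] proves convergence with one hidden layer from zero weights, using an energy function and a conservation law between the layers. Reference [12] extends the conservation law to deep networks and proves convergence in several cases, including scalar chains. Reference [13] treats any depth when the dynamics can be diagonalized, and exhibits the repeated squaring in that case. Reference [14] treats the kernel regime. Our Lemma 1 is a discrete-time version of the identities in [10, 12]. None of these papers allows changing losses, and the statistical analysis of FA is listed as open in [15].

For exact gradients on a factored model, Garber [16] conjectured that Oja's algorithm has linear regret for every fixed step size. This was proved in [17], while [18] shows that a random step size gives nearly optimal regret against oblivious linear gains. Our upper bounds are deterministic and allow adaptive convex losses. Two further ideas come from adaptive control: an update certified by an energy function can be stable where the gradient rule is not [19], and a small leakage prevents drift of the parameters [20].

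The results can be summarized as follows.

- FA has regret $O(\sqrt T)$ at any depth, from any initialization and with any feedback of full column rank. At depth $L$ it can be tuned to be minimax optimal in the Schatten $2^L$ geometry.
- On the nuclear-norm ball, the resulting trade-off between depth and dimension cannot be improved by any tuning of FA.
- BP has linear regret at every depth $L\ge2$.

Section 2 states the two problems and Section 3 collects the tools. Sections 4 and 5 treat FA, and Section 6 treats BP. All proofs are in the Appendix.

## 2. Problem Statement

The network has depth $L\ge2$ and weights $W_l\in\mathbb R^{d_l\times d_{l-1}}$, with $d=d_0$ inputs and $k=d_L$ outputs. We write
$$H_0=I,\qquad H_l=W_l\cdots W_1,\qquad P=H_L,\qquad n=\min\{d,k\}.$$
A subscript $t$ denotes the round and is dropped when no confusion arises.

In round $t=1,\dots,T$ the learner plays $P_t$. An adversary who knows the entire state then chooses a convex function $f_t:\mathbb R^{k\times d}\to\mathbb R$, and the learner receives a subgradient $G_t\in\partial f_t(P_t)$. The regret against $U\in\mathbb R^{k\times d}$ is
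$$R_T(U)=\sum_{t=1}^T\big(f_t(P_t)-f_t(U)\big)\le\sum_{t=1}^T\langle G_t,P_t-U\rangle. \tag{1}$$

### 2.1 Problem 1: Regret with fixed feedback

Let $B_l\in\mathbb R^{d_l\times k}$ be fixed matrices with $B_L=I$. FA with step size $\eta$ and weight decay rates $\lambda_l\ge0$ is the update
$$W_{l,t+1}=e^{-\lambda_l}\big(W_{l,t}+\Delta_{l,t}\big),\qquad \Delta_{l,t}=-\eta B_lG_tH_{l-1,t}^T. \tag{2}$$
For a single example with input $x$ and output error $g$, we have $G=gx^T$. Then $\Delta_l=-\eta(B_lg)(H_{l-1}x)^T$ is the product of a feedback signal and the input of the layer. In [10] each $B_l$ is a product of random matrices, one per layer, and in [11] the $B_l$ are drawn separately. Step sizes that differ between layers can be absorbed into the $B_l$.

The goal in Problem 1 is to determine the regret of (2) and its dependence on the depth.

### 2.2 Problem 2: Regret with exact gradients

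Let $w$ be the vector of all weights. BP with step size $\eta$ and decay factor $\theta\in(0,1]$ is
$$w_{t+1}=\theta\big(w_t-\eta\nabla_w\langle G_t,P(w_t)\rangle\big). \tag{3}$$
This is (2) with a common decay rate and with $(W_L\cdots W_{l+1})^T$ in place of $B_l$. The goal in Problem 2 is to decide whether some choice of $\eta$ and $\theta$, allowed to depend on $T$, makes the regret sublinear.

## 3. Underlying Tools

### 3.1 Schatten Norms

We write $|x|$ for the Euclidean norm of a vector and $\|X\|_r$ for the $\ell_r$-norm of the singular values of a matrix. Thus $r=1,2,\infty$ give the nuclear, Frobenius and spectral norms. For exponents in $[1,\infty]$ we use the following facts [21].

- $\|XY\|_r\le\|X\|_a\|Y\|_b$ if $1/r=1/a+1/b$.
- $\langle X,Y\rangle\le\|X\|_a\|Y\|_b$ if $1/a+1/b=1$.
- $\|XX^T\|_r=\|X\|_{2r}^2$, and $0\preceq X\preceq Y$ implies $\|X\|_r\le\|Y\|_r$.

The exponents attached to a network of depth $L$ are
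$$p=2^L,\qquad q=\frac p{p-1},\qquad p_l=2^{L-l+1},\qquad \epsilon_l=\frac2{p_l}=2^{l-L}.$$
They satisfy $p_1=p$, $p_L=2$ and
$$\frac1p+\sum_{j<l}\frac1{p_j}=\frac1{p_l}. \tag{4}$$

### 3.2 Low-Degree Functions of Random Signs

Let $\mathbb E_0$ denote expectation under the uniform law on $\{\pm1\}^T$. Every polynomial $F$ of degree at most $p$ satisfies [22, Theorem 9.22]
$$(\mathbb E_0F^2)^{1/2}\le e^p\,\mathbb E_0|F|. \tag{5}$$
We also use Khintchine's inequality with its sharp constant [23]: a sum of $b$ independent uniform signs has expected absolute value at least $\sqrt{b/2}$.

## 4. Online Learning with Feedback Alignment: Problem 1

### 4.1 Relations between the layers

**Assumption 1.** Every $B_l$ has full column rank.

**Assumption 2.** The decay rates satisfy $\lambda_l\le\lambda_{l+1}\le2\lambda_l$ for $l<L$, and $\lambda:=\lambda_L\le1$.

**Remark 1.** Gaussian feedback satisfies Assumption 1 almost surely when all hidden widths are at least $k$. A rank condition is necessary. If $B_1g=0$ with $g\neq0$, then under the constant gradient $gx^T$ a network with zero weights never moves.

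For $l<L$ let $C_l=B_lB_{l+1}^\dagger$, where $\dagger$ denotes the pseudoinverse, and let $c_l=2\|C_l\|_\infty$. We define
$$D_l=W_lW_l^T-C_lW_{l+1}-W_{l+1}^TC_l^T,$$
$$Q_{l,1}=D_{l,1},\qquad Q_{l,t+1}=e^{-\lambda_{l+1}}\big(Q_{l,t}+\Delta_{l,t}\Delta_{l,t}^T\big),$$
and we put $a_t=\|W_{L,t}\|_2^2$.

**Lemma 1.** Under Assumptions 1 and 2, the first and last layers satisfy
$$-\eta B_1\sum_{t=1}^TG_t=W_{1,T+1}-W_{1,1}+(e^{\lambda_1}-1)\sum_{t=2}^{T+1}W_{1,t}, \tag{6}$$
$$e^{2\lambda}a_{t+1}=a_t-2\eta\langle G_t,P_t\rangle+\|\Delta_{L,t}\|_2^2. \tag{7}$$
In every round and for every $l<L$, we have $D_l\preceq Q_l$ and
$$\|W_l\|_{p_l}^2\le c_l\|W_{l+1}\|_{p_{l+1}}+\|Q_l\|_{p_{l+1}}. \tag{8}$$

### 4.2 The regret bound

**Assumption 3.** $\|G_t\|_p\le1$ for all $t$.

The feedback and the initialization enter through the following constants. Let $s_l=\epsilon_l+\|D_{l,1}\|_{p_{l+1}}$, and set
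$$\alpha_L=1,\qquad \alpha_l=\sqrt{c_l\alpha_{l+1}+s_l}\quad(l<L),$$
$$A=\max_{l\le L}\frac{\|B_l\|_\infty}{\epsilon_l}\prod_{j<l}\alpha_j,\qquad \kappa=\frac{\alpha_1\|B_1^\dagger\|_\infty}p.$$
The matrices $Q_l$ are controlled by the scalar sequences
$$v_1=1,\qquad m_t=1+a_t+v_t,\qquad v_{t+1}=e^{-\lambda}\Big(v_t+\frac\lambda8m_t\Big), \tag{9}$$
which appear only in the analysis.

**Lemma 2.** Let Assumptions 1–3 hold and let $2\eta^2A^2\le\lambda$. Then for all $l$ and $t$,
$$\|W_{l,t}\|_{p_l}\le\alpha_lm_t^{1/p_l},\qquad \|\Delta_{l,t}\|_{p_l}^2\le\frac\lambda2\,\epsilon_l^2\,m_t^{\epsilon_l}. \tag{10}$$

This leads to our main upper bound.

**Theorem 1.** Let Assumptions 1–3 hold and let $0<2\eta^2A^2\le\lambda$. For every initialization, every sequence of convex losses and every $U$,
$$R_T(U)\le\frac1\eta\Big[2+\|W_{L,1}\|_2^2+\frac{\lambda T}2+6p(1+\lambda_1T)\big(\kappa\|U\|_q\big)^q\Big]. \tag{11}$$
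In particular, the choice $\lambda_l=1/T$ and $\eta=1/(A\sqrt{2T})$ gives $R_T(U)\le C\sqrt T\,(1+\|U\|_q^q)$, where $C$ depends only on the depth, the feedback and the initialization.

The constants become absolute when the feedback and the decay both double from one layer to the next. Write $R_T^*=\max_{\|U\|_1\le1}R_T(U)$.

**Corollary 1.** Let $T\ge p$, start from zero weights, and take $\lambda_l=2^l/T$ and $B_l=2^{l-L}O_l$, where $O_l$ has orthonormal columns.

(i) If $\|G_t\|_p\le1$ and $\eta=\frac14\sqrt{p/T}$, then for every $U$,
$$R_T(U)\le4\sqrt{pT}\,\big(1+18\|U\|_q^q\big).$$

(ii) If $\|G_t\|_\infty\le1$ and $\eta=\frac14n^{-1/p}\sqrt{p/T}$, then
$$R_T^*\le76\,n^{1/p}\sqrt{pT}.$$
For $L=\lceil\log_2\log_2n\rceil$ this is $O(\sqrt{T\log n})$.

Some comments on these bounds are in order.

1. The bound $O(\sqrt{T\log n})$ is that of matrix multiplicative weights. FA obtains it without a projection or a spectral decomposition, and hidden width $k$ is enough.
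2. Lemma 1 constrains only the symmetric part of $C_lW_{l+1}$. The skew part depends on the order of the gradients, and the proof never has to identify it. This is why no commutativity is needed.
3. Exact orthogonality is not required. Corollary 1 holds with other absolute constants, in $\eta$ and in the bounds, if the singular values of each $O_l$ lie in $[e^{-1/L},e^{1/L}]$. Sufficiently wide normalized Gaussian matrices have this property with high probability.
4. If the $f_t$ are independent and identically distributed with mean $\bar f$, Jensen's inequality gives $\mathbb E\bar f(T^{-1}\sum_tP_t)-\bar f(U)\le\mathbb ER_T(U)/T$. Each regret bound is thus also an excess risk bound for one pass of FA, with no assumption that the linear model is correct.

### 4.3 Optimality and the role of depth

**Theorem 2.** Let $n\ge2^p$ and $T\ge p$.

(i) There is a distribution over sequences of linear losses with $\|G_t\|_p\le1$ under which every online algorithm has $\mathbb ER_T^*\ge\frac14\sqrt{pT}$.

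(ii) There is a distribution over sequences of linear losses with $\|G_t\|_\infty\le1$ under which FA of depth $L$ has
$$\mathbb ER_T^*\ge\tfrac1{10}\min\big\{T,\ n^{1/p}\sqrt{pT}\big\}.$$
This holds for all widths, initializations and feedback matrices, and for all schedules of step sizes and decay rates that do not depend on the losses.

The nuclear ball lies inside the ball $\|U\|_q\le1$. Part (i) therefore shows that Corollary 1(i) is minimax optimal on the latter ball, including the factor $\sqrt{2^L}$.

Part (ii) matches Corollary 1(ii), since the choice $\eta=0$ gives $R_T^*\le T$. It also determines the depth that is needed. Suppose that $T\ge n$ and that FA guarantees $R_T^*\le C\sqrt{T\log_2n}$ at a depth with $p\le\log_2n$. Then $x=(\log_2n)/p$ satisfies $2^x\le10C\sqrt x$. Hence $x$ is bounded in terms of $C$, and $L\ge\log_2\log_2n-O(1)$.

## 5. An Extension for Problem 1: Removal of Weight Decay

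For several standard losses the original FA rule needs no modification.

**Assumption 4.** $f_t(P)=\phi_t(Px_t)$, where $|x_t|\le1$ and $\phi_t$ is convex. There is a constant $K$ such that every subgradient $g$ of $\phi_t$ at any point $y$ satisfies $|g|\le1$ and $|g|^2|y|\le K+\langle g,y\rangle$.

**Remark 2.** The loss $|y-y_t|$ with $|y_t|\le Y$ satisfies Assumption 4 with $K=2Y$, because $\langle g,y\rangle\ge\phi_t(y)-\phi_t(0)\ge|y|-2Y$. The binary hinge and logistic losses satisfy it with $K=2$, because for them either $gy\ge0$ or $|gy|\le1$.

The additional ingredient is that large hidden activity must be visible at the output.

**Lemma 3.** Suppose that $D_l\preceq sI$ and $c_l\le c$ for all $l<L$, where $s\ge0$. Let $\rho\ge1$ satisfy $\rho^2\ge c\rho+s$. Then for $|x|\le1$ and $l<L$,
$$|H_lx|^2\le\rho^{2L}\big(1+|Px|\big).$$

**Theorem 3.** Let Assumptions 1 and 4 hold and let all $\lambda_l=0$. There are $\eta_0,C>0$, depending only on $K$, the depth, the feedback and the initialization, such that $\eta=\eta_0/\sqrt T$ gives
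$$R_T(U)\le C\sqrt T\,\big(1+\|U\|_q^q\big)\qquad\text{for every }U.$$

## 6. Online Learning with Backpropagation: Problem 2

**Theorem 4.** Fix $L\ge2$, $d\ge2$, any widths, and any initialization with $P_1\ne0$. There are $c,T_0>0$ with the following property. For all $T\ge T_0$, $\eta\in(0,1]$ and $\theta\in(0,1]$, there is a sequence of linear losses on which BP has
$$R_T(U)\ge cT,$$
where $U$ and all $G_t$ have rank at most one and norm at most one.

If $L=2$ and $k=1$, the same holds for the absolute loss, with $|x_t|\le1$ and with labels bounded by a constant that depends only on the initialization.

These sequences satisfy Assumption 3. When the hidden widths are at least $k$, FA therefore has regret $O(\sqrt T)$ on them from the same initialization, by Theorem 1. The last sentence of Theorem 4, together with Theorem 3, separates the two rules in their original forms.

**Remark 3.** Two mechanisms are used. For $L=2$ the weights stay bounded while the sum of the gradients grows linearly, because a cycle of noncommuting updates only rotates the weights. For $L\ge3$ the weights can be made so large that one round costs more than all earlier gains. The constant $c$ depends on the initialization, so the theorem does not cover initializations that grow with $T$. It also does not cover a random step size hidden from the adversary, as in [18].

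## 7. Summary and Conclusions

We have determined the regret of Feedback Alignment in deep linear networks. Each added layer doubles the exponent of the Schatten geometry in which the rule is optimal, and about $\log_2\log_2n$ layers are necessary and sufficient to match matrix multiplicative weights. Backpropagation has linear regret on the same networks. The upper bounds use linear activations, most directly in (6), and we make no claim about nonlinear hidden units. Finding a substitute for (6) in that setting is the natural next step.

## Appendix

### A.1 Proof of Lemma 1

Summing $-\eta B_1G_t=e^{\lambda_1}W_{1,t+1}-W_{1,t}$ gives (6). Since $\langle W_L,\Delta_L\rangle=-\eta\langle G,W_LH_{L-1}\rangle=-\eta\langle G,P\rangle$, expanding $\|W_L+\Delta_L\|_2^2$ gives (7).

By Assumption 1, $C_lB_{l+1}=B_l$. Therefore
$$C_l\Delta_{l+1}=-\eta B_lGH_l^T=\Delta_lW_l^T.$$
Consequently, replacing every $W_j$ by $\widetilde W_j=W_j+\Delta_j$ changes $D_l$ by exactly $\Delta_l\Delta_l^T$. Applying the decay, we obtain
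$$D_{l,t+1}=e^{-\lambda_{l+1}}\big(D_{l,t}+\Delta_{l,t}\Delta_{l,t}^T\big)-\big(e^{-\lambda_{l+1}}-e^{-2\lambda_l}\big)\widetilde W_{l,t}\widetilde W_{l,t}^T.$$
The subtracted matrix is positive semidefinite by Assumption 2, so $D_l\preceq Q_l$ by induction on $t$. This means that
$$0\preceq W_lW_l^T\preceq C_lW_{l+1}+W_{l+1}^TC_l^T+Q_l.$$
Taking the $p_{l+1}$-norm and using $p_l=2p_{l+1}$ gives (8). ∎

### A.2 Proof of Lemma 2

We prove by induction on $t$ that
$$\|Q_{l,t}\|_{p_{l+1}}\le s_lv_t^{\epsilon_l}\qquad(l<L), \tag{12}$$
and that (12) implies (10) in the same round. For $t=1$, (12) holds by the definition of $s_l$.

Assume (12) in round $t$ and write $m=m_t$ and $v=v_t$. The first bound in (10) holds for $l=L$ because $a_t\le m$. Suppose it holds for $l+1$. Since $1/p_{l+1}=\epsilon_l=2/p_l$ and $v\le m$, inequality (8) gives
$$\|W_l\|_{p_l}^2\le(c_l\alpha_{l+1}+s_l)\,m^{\epsilon_l}=\alpha_l^2m^{2/p_l}.$$
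So the first bound holds for all $l$. By Hölder's inequality with the exponents (4), and because $m\ge1$,
$$\|\Delta_l\|_{p_l}\le\eta\|B_l\|_\infty\|G\|_p\prod_{j<l}\|W_j\|_{p_j}\le\eta A\epsilon_lm^{1/p_l}.$$
Squaring and using $2\eta^2A^2\le\lambda$ gives the second bound in (10).

Now fix $l<L$, and let $\epsilon=\epsilon_l\le1/2$ and $\omega=e^{-\epsilon\lambda}$. Assumption 2 gives $\lambda_{l+1}\ge2\epsilon\lambda$, so that
$$\|Q_{l,t+1}\|_{p_{l+1}}\le\omega^2\Big(s_lv^\epsilon+\frac\lambda2\epsilon^2m^\epsilon\Big).$$
We have $\epsilon\le s_l$, $\ \omega\epsilon\lambda\le1-\omega$ and $1/2\le4^{-\epsilon}$. Using these inequalities and then the concavity of $x\mapsto x^\epsilon$,
$$\|Q_{l,t+1}\|_{p_{l+1}}\le s_l\omega\Big(\omega v^\epsilon+(1-\omega)\big(\tfrac m4\big)^\epsilon\Big)\le s_l\omega\Big(\omega v+(1-\omega)\frac m4\Big)^\epsilon.$$
Finally, $1-\omega\le\lambda/2$ and $\omega=(e^{-\lambda})^\epsilon$. The right side is thus at most $s_l\big(e^{-\lambda}(v+\lambda m/8)\big)^\epsilon=s_lv_{t+1}^\epsilon$. This is (12) in round $t+1$. ∎

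### A.3 Proof of Theorem 1

We first bound the loss of the learner. From (7), (10) with $l=L$, and (9),
$$(1+\lambda)a_{t+1}\le a_t-2\eta\langle G_t,P_t\rangle+\frac\lambda2m_t,\qquad (1+\lambda)v_{t+1}\le v_t+\frac\lambda8m_t.$$
Since $m_t=1+a_t+v_t$, it follows that
$$(1+\lambda)m_{t+1}\le m_t+\lambda+\frac58\lambda m_t-2\eta\langle G_t,P_t\rangle.$$
Let $M=m_{T+1}+\lambda\sum_{t=2}^{T+1}m_t$. As $\lambda\le1$, we have $\lambda\sum_{t=1}^Tm_t\le m_1+M$. Summing over $t$ therefore gives
$$\eta\sum_{t=1}^T\langle G_t,P_t\rangle\le\frac{13}{16}m_1+\frac{\lambda T}2-\frac3{16}M. \tag{13}$$

We next bound the gain of the comparator. Put $u=\kappa\|U\|_q$. Multiply (6) by $B_1^\dagger$, and use (10) with $l=1$ and $e^{\lambda_1}-1\le2\lambda_1$. This gives
$$-\eta\sum_{t=1}^T\langle G_t,U\rangle\le pu\Big(m_1^{1/p}+m_{T+1}^{1/p}+2\lambda_1\sum_{t=2}^{T+1}m_t^{1/p}\Big).$$
Young's inequality for the numbers $(m/16)^{1/p}$ and $16^{1/p}u$ gives, since $p\ge4$,
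$$pu\,m^{1/p}\le\frac m{16}+(p-1)16^{1/(p-1)}u^q\le\frac m{16}+3pu^q.$$
Applying this to each term and using $\lambda_1\le\lambda$,
$$-\eta\sum_{t=1}^T\langle G_t,U\rangle\le\frac{m_1+2M}{16}+6p(1+\lambda_1T)u^q. \tag{14}$$
In the sum of (13) and (14) the coefficient of $M$ is negative, and that of $m_1=2+\|W_{L,1}\|_2^2$ is less than one. With (1), this proves (11). ∎

### A.4 Proof of Corollary 1

Here $c_l=1$, $s_l=\epsilon_l$, $\|B_l\|_\infty=\epsilon_l$ and $\|B_1^\dagger\|_\infty=p/2$. The recursion $\alpha_l^2=\alpha_{l+1}+\epsilon_l$ gives $1\le\alpha_l\le2$, so $\kappa\le1$. It also gives
$$2\log\alpha_l\le\log\alpha_{l+1}+\epsilon_l. \tag{15}$$
Summing over $l<L$ yields $\sum_l\log\alpha_l\le\sum_{l<L}\epsilon_l\le1$, so $A\le e$. Hence
$$2\eta^2A^2\le\frac{e^2}8\cdot\frac pT\le\frac pT=\lambda.$$
Since $\lambda T=p\ge4$ and $\lambda_1T=2$, the bracket in (11) is at most $p(1+18\|U\|_q^q)$. This proves (i).

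For (ii), apply (i) to the losses $n^{-1/p}f_t$, and use $\|G\|_p\le n^{1/p}\|G\|_\infty$ and $\|U\|_q\le\|U\|_1$.

In the setting of comment 3 in Section 4.2 we have $c_l\le e^{2/L}$. Then (15) holds for the numbers $\max\{1,\alpha_l\}$, with an extra term $2/L$ on the right. The same summation gives $A,\kappa\le e^4$. ∎

### A.5 Proof of Theorem 2

All gradients in this proof are diagonal. The comparators $\pm e_ie_i^T$ show that
$$R_T^*\ge\sum_t\langle G_t,P_t\rangle+\max_i\Big|\sum_t(G_t)_{ii}\Big|. \tag{16}$$

*Part (i).* We use the block construction of [24]. Index $2^p$ diagonal positions by $\sigma\in\{\pm1\}^p$, and form $p$ blocks of $b=\lfloor T/p\rfloor\ge T/(2p)$ rounds. In round $t$ of block $j$, position $\sigma$ of $G_t$ equals $\xi_t\sigma_j$, where the $\xi_t$ are independent uniform signs. All other entries, and all later gradients, are zero.

The first term in (16) has mean zero. The second term is the sum over the blocks of $|\sum_t\xi_t|$. By Khintchine's inequality,
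$$\mathbb ER_T^*\ge p\sqrt{b/2}\ge\tfrac12\sqrt{pT}. \tag{17}$$
These gradients have $\|G_t\|_\infty\le1$ and $\|G_t\|_p\le2$. Halving them proves (i).

*Part (ii).* If $n<5^p$, then (17) already proves the claim. Assume therefore that $\rho=n^{1/p}/5\ge1$. We construct a $p$-wise independent sequence of signs with a heavy tail, using the duality between such laws and low-degree polynomials [25, 26].

Let $\mu=\min\{1,\rho\sqrt{p/T}\}$. Let $\nu_\mu$ be the law of $T$ independent signs of mean $\mu$, with expectation $\mathbb E_\mu$. Let $F\ge0$ on $\{\pm1\}^T$ have degree at most $p$ and Fourier coefficients $\widehat F(S)$. By the Cauchy–Schwarz inequality and (5),
$$\mathbb E_\mu F=\sum_{|S|\le p}\widehat F(S)\mu^{|S|}\le e^p\,\mathbb E_0F\,\Big(\sum_{j=0}^p\frac{(T\mu^2)^j}{j!}\Big)^{1/2}.$$
Since $T\mu^2\le p\rho^2$, the last sum is at most $\rho^{2p}e^p$. As $e^{3/2}<5$, we conclude that $\mathbb E_\mu F\le n\,\mathbb E_0F$.

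The functional $\mathbb E_0-n^{-1}\mathbb E_\mu$ is thus nonnegative on all nonnegative functions of degree at most $p$. By Farkas' lemma, on functions of degree at most $p$ it equals integration against a nonnegative measure $\nu'$ on $\{\pm1\}^T$. Then $\nu=\nu'+n^{-1}\nu_\mu$ is a probability measure whose moments up to order $p$ are those of the uniform law. Draw the $n$ sequences $\big((G_t)_{ii}\big)_{t\le T}$ independently from $\nu$.

By (2) and induction on $l$, the entries of $W_{l,t}$ are polynomials of degree at most $2^{l-1}$ in the entries of $G_1,\dots,G_{t-1}$. Those of $H_{l,t}$ have degree at most $2^l-1$. This is so for every initialization, feedback and schedule. Hence $\sum_t\langle G_t,P_t\rangle$ is a polynomial of degree at most $p$. Its mean is the same as under independent uniform signs, and that mean is zero.

Regard $\nu$ as a mixture with weight $1/n$ on $\nu_\mu$. With probability at least $1-1/e$, some sequence is drawn from this component. Given the choices of components, the first such sequence has expected sum $\mu T$. By (16),
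$$\mathbb ER_T^*\ge(1-1/e)\,\mu T\ge\tfrac1{10}\min\{T,\ n^{1/p}\sqrt{pT}\}.\qquad∎$$

### A.6 Proof of Lemma 3

Let $h_l=H_lx$ and $r_l=|h_l|/|h_{l-1}|$, with $r_l=0$ if $h_l=0$. We claim that $r_l^2\le cr_{l+1}+s$ for $1\le l<L$. This is clear if $h_l=0$. Otherwise the identity $|h_l|^2=\langle W_l^Th_l,h_{l-1}\rangle$ gives $|W_l^Th_l|\ge r_l|h_l|$. On the other hand, $D_l\preceq sI$ gives
$$|W_l^Th_l|^2\le2h_l^TC_lh_{l+1}+s|h_l|^2\le(cr_{l+1}+s)|h_l|^2.$$
The claim follows.

Put $\tau_l=\max\{1,r_l/\rho\}$. The claim and the choice of $\rho$ imply $\tau_l^2\le\tau_{l+1}$. Therefore
$$|h_l|\le\rho^l\tau_1\cdots\tau_l\le\rho^l\tau_{l+1}.$$
If $\tau_{l+1}=1$, then $|h_l|^2\le\rho^{2l}$. Otherwise $\tau_j>1$, and hence $r_j>1$, for every $j>l$. In that case
$$|h_L|\ge|h_{l+1}|\ge\tau_{l+1}|h_l|\ge\rho^{-l}|h_l|^2.$$
The stated bound holds in both cases. ∎

### A.7 Proof of Theorem 3

The constants $C_i$ below depend only on the depth, the feedback and the initialization. Let $E_t=\sum_{j<t}\sum_l\|\Delta_{l,j}\|_2^2$. Summing (7) gives
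$$2\eta\sum_{j\le t}\langle G_j,P_j\rangle\le a_1-a_{t+1}+E_{t+1}. \tag{18}$$

We show by induction that $E_t\le1$ for $t\le T+1$. We have $E_1=0$. Suppose that $E_t\le1$ for some $t\le T$. For all $j\le t$ we then have $\|Q_{l,j}\|_{p_{l+1}}\le s_l+1$. So Lemma 3 applies in these rounds with $s=1+\max_ls_l$. Write $G_j=g_jx_j^T$. By Lemma 3 and Assumption 4,
$$\sum_l\|\Delta_{l,j}\|_2^2\le C_1\eta^2|g_j|^2\big(1+|P_jx_j|\big)\le C_1\eta^2\big(1+K+\langle G_j,P_j\rangle\big).$$
Summing over $j\le t$ and using (18),
$$E_{t+1}\le C_1\eta_0^2(1+K)+\tfrac12C_1\eta_0\,(a_1+E_{t+1}).$$
For $\eta_0$ small enough, the right side is at most $\frac12+\frac12E_{t+1}$. Hence $E_{t+1}\le1$.

Let $m=1+a_{T+1}$. Applying (8) in round $T+1$ for $l=L-1,\dots,1$ gives $\|W_{1,T+1}\|_p\le C_2m^{1/p}$. Together with (1), (6) and (18), this yields
$$\eta R_T(U)\le\tfrac12(a_1+2-m)+C_3\|U\|_q\,m^{1/p}.$$
By Young's inequality the right side is at most $C_4(1+\|U\|_q^q)$. ∎

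### A.8 Proof of Theorem 4

All constants in this proof are independent of $T$, $\eta$ and $\theta$. Choose a rank-one matrix $J$ of norm one such that $\varphi(w)=\langle J,P(w)\rangle$ is positive at $w_1$.

The map $P$ is homogeneous of degree $L$. Hence $\bar w_t=\theta^{1-t}w_t$ satisfies
$$\bar w_{t+1}=\bar w_t-\eta\,\theta^{(t-1)(L-2)}\nabla\langle G_t,P(\bar w_t)\rangle,\qquad P_t=\theta^{(t-1)L}P(\bar w_t). \tag{19}$$
Let $\beta=\eta\sum_{t=0}^{T-1}\theta^{t(L-2)}$ be the sum of the step sizes in (19). We compare $\beta$ with a constant $\beta_0$, which is fixed in Case 2 if $L=2$ and in Case 3 otherwise.

**Case 1: $\beta\le\beta_0$.** Choose a closed ball of radius $r$ about $w_1$ on which $\varphi>0$, and let $\Gamma$ bound $|\nabla\varphi|$ on it. Play $G_t=cJ$ with $c=\min\{1,r/(\Gamma\beta_0)\}$. By (19), $\bar w_t$ stays in the ball, so every loss of the learner is positive. Thus $R_T(-J)\ge cT$.

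**Case 2: $\beta>\beta_0$ and $L=2$.** Here $\beta=\eta T$. Let $G_t$ vanish except for the first two entries of its first row, which form a vector $\gamma_t\in\mathbb R^2$. Let $b^T$ be the first row of $\bar W_2$, let $X$ consist of the first two columns of $\bar W_1$, and let $V=[\,b\ \ X\,]^T$. Then $\langle G,P(\bar w)\rangle=b^TX\gamma$, and (19) becomes
$$V_{t+1}=\big(I-\eta S(\gamma_t)\big)V_t,\qquad S(\gamma)=\begin{pmatrix}0&\gamma^T\\ \gamma&0\end{pmatrix}\in\mathbb R^{3\times3}.$$

We construct a cycle from the Thomas–Wigner rotation of special relativity. The matrices $e^{S(z)}$ preserve the form $y_0^2-y_1^2-y_2^2$. They send $e_0=(1,0,0)$ to $(\cosh|z|,\ \sinh|z|\cdot z/|z|)$. Let $z_1=(1,0)$ and $z_2=(0,1)$. The vector $e^{S(z_2)}e^{S(z_1)}e_0$ has form value one and first coordinate $\cosh^21$. It therefore equals $e^{-S(z_3)}e_0$ for some $z_3$ with $\cosh|z_3|=\cosh^21$.

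The product $e^{S(z_3)}e^{S(z_2)}e^{S(z_1)}$ fixes $e_0$ and preserves the form, so it is orthogonal. Moreover $\cosh\sqrt2<\cosh^21<\cosh2$, so that $|z_1+z_2|<|z_3|<2$. In particular,
$$z:=z_1+z_2+z_3\ne0.$$

Let $N=\lceil2/\eta\rceil\le3/\eta$. One period of the adversary has two parts.

- For $i=1,2,3$, play $\gamma=-z_i/(N\eta)$ for $N$ rounds. Since $(I+S(z_i)/N)^N=e^{S(z_i)}+O(1/N)$, the product of these updates has spectral norm at most $1+K_0/N$, for an absolute integer $K_0$.
- Repeat $K_0N$ times the four vectors $z_1,-z_1,z_2,-z_2$, each divided by $N\eta$. We have $S(z_1)^2=\operatorname{diag}(1,1,0)$ and $S(z_2)^2=\operatorname{diag}(1,0,1)$, so each group of four updates has a product of norm $1-N^{-2}$.

All these vectors $\gamma$ have norm at most one. The product over a period has norm at most $(1+K_0/N)e^{-K_0/N}\le1$. The product over any initial part of a period has norm at most $e^6$. The adversary plays as many complete periods as fit, followed by zeros. Then $\|V_t\|_\infty\le e^6\|V_1\|_\infty$ for all $t$.

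Expanding $|b_{t+1}|^2$ as in (7) shows that
$$\sum_{j\le t}\langle G_j,P(\bar w_j)\rangle\ge-\frac{|b_{t+1}|^2}{2\eta}\ge-\frac{C_1}\eta\qquad\text{for all }t.$$
The factors $\theta^{2(t-1)}$ in (19) are nonincreasing and lie in $[0,1]$. Summation by parts therefore gives $\sum_t\langle G_t,P_t\rangle\ge-C_1/\eta$.

A period has $(3+4K_0)N$ rounds and adds $-z/\eta$ to $\sum_t\gamma_t$. There are at least $\eta T/(9+12K_0)-1$ periods. Let $U$ have $z/|z|$ in the first two entries of its first row and zeros elsewhere. Then
$$R_T(U)\ge\frac{|z|\,T}{9+12K_0}-\frac{C_1+|z|}\eta.$$
Since $1/\eta<T/\beta_0$, a large enough $\beta_0$ makes this at least $cT$.

**Case 3: $\beta>\beta_0$ and $L\ge3$.** The definition of $\beta$ gives $\eta T>\beta_0$ and $1-\theta<\eta/\beta_0$. Let $\psi(w)=\varphi(w)/|w|^L$, which is the normalized margin of [27]. Choose $\delta>0$ such that the Hessian of $\psi$ has norm at most $1/\delta$ on $\{|w|\ge1\}$. We claim that if $\varphi(w)>0$ and $0\le\zeta\le\delta|w|^{2-L}$, then $w'=w+\zeta\nabla\varphi(w)$ satisfies
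$$\psi(w')\ge\psi(w),\qquad |w'|\ge|w|\big(1+\zeta L\psi(w)|w|^{L-2}\big). \tag{20}$$

By homogeneity we may take $|w|=1$. Then $\nabla\varphi(w)=L\psi(w)w+\nabla\psi(w)$, with $\nabla\psi(w)\perp w$. Hence
$$w'=\big(1+\zeta L\psi(w)\big)\big(w+\zeta'\nabla\psi(w)\big)\qquad\text{for some }\zeta'\in[0,\delta].$$
This gives the second inequality in (20). The segment from $w$ to $w+\zeta'\nabla\psi(w)$ lies in $\{|w|\ge1\}$. Taylor's theorem and the scale invariance of $\psi$ then give the first inequality.

Let $r_t=|w_t|$ and $\zeta_t=\min\{\eta,\delta r_t^{2-L}\}$, and play $G_t=-(\zeta_t/\eta)J$. By (20), $\psi(w_t)\ge\psi_1:=\psi(w_1)>0$ and
$$r_{t+1}\ge\theta r_t\big(1+L\psi_1\min\{\eta r_t^{L-2},\delta\}\big).$$
Put $c_0=\frac14\min\{1,\ L\psi_1r_1^{L-2},\ L\psi_1\delta\}$, $\ \beta_0=4/c_0$, and $\chi_t=c_0\min\{\eta r_t/r_1,1\}$. If $r_t\ge r_1$, then $\theta\ge1-\chi_t$ and $\chi_t\le1/4$, so
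$$r_{t+1}\ge r_t(1-\chi_t)(1+4\chi_t)\ge r_t(1+\chi_t).$$
By induction this holds in every round.

Passing from $2^jr_1$ to $2^{j+1}r_1$ takes at most $1+c_0^{-1}\max\{2^{-j}/\eta,1\}$ rounds. Consequently, the first round $\tau$ with $r_\tau\ge T^3$ satisfies
$$\tau\le\frac2{c_0\eta}+O(\log T)\le\frac T2+O(\log T)\le T$$
for $T\ge T_0$. In round $\tau$ the adversary plays $G_\tau=J$ instead, and afterwards zeros.

We have $\varphi(w)\le|w|^L$ and $\eta\ge1/T$. In each round before $\tau$ the learner therefore gains at most $\delta r_t^2/\eta\le\delta Tr_\tau^2$. In round $\tau$ it loses at least $\psi_1r_\tau^L\ge\psi_1T^3r_\tau^2$. Thus, for $T_0$ large enough,
$$R_T(0)\ge T^2r_\tau^2(\psi_1T-\delta)\ge T.$$

**The absolute loss.** Let $L=2$ and $k=1$. In Cases 1 and 2 we have $|\langle G_t,P_t\rangle|<Y$ for a constant $Y>1$. Take $x_t=G_t^T$ and the label $-Y$. Then $|Px_t+Y|=\langle G_t,P\rangle+Y$ in a neighborhood of $P_t$ and at $P=U$. The updates and the regret are therefore unchanged. ∎
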